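# Label Leakage At Every Girth: Limits On Replacing GLINKX's Soft Labels With True Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A node classifier that takes propagated training labels as input must be kept from reading a node's own label. GLINKX does this by propagating the outputs of a fitted model. A cheaper alternative, *self-exclusion*, propagates the true labels and deletes each node's own contribution. We determine how much this alternative can leak, for independent binary labels on $n$ nodes and models with $D$ trained bits. Self-exclusion multiplies the capacity to fit random labels by at most the chromatic number of the graph along which labels travel. For one-hop propagation, we prove that this factor is asymptotically exact in the worst case, *at every girth*. For every $g$, we also construct regular graphs of girth above $g$ and growing degree on which $n^{1-\delta(g)}$ bits reproduce every labeling from self-excluded one-hop counts, and bipartite ones on which monophilous two-hop counts suffice. These models use a parity readout. We prove degree-free bounds for Lipschitz readouts on all graphs, and for threshold readouts of random labels on high-girth regular graphs. The construction also gives storage codes of rate tending to one at any prescribed girth.

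## 1 Introduction

Propagated training labels are a cheap and effective input for node classification. They carry a well-known risk, *label leakage*: if a node's own label returns to it, the model can copy that label during training and fail on unlabeled nodes.

GLINKX (Papachristou et al., 2022) meets this risk directly. It exploits *monophily*, the similarity of nodes with a common neighbor, by sending labels along each edge and back again. To prevent leakage, it fits a model between the two steps and sends back only that model's soft labels. All label information must then fit in the trained parameters, which has a cost. On $b$ disjoint cliques, each with one arbitrary common label, GLINKX needs $b$ trained bits to be always correct. Copying a neighbor's label needs none.

The natural improvement is to propagate the true labels and remove each node's own contribution (Wang et al., 2021). Prokhorenkova et al. (2018) observed, for categorical features, that this leave-one-out device can still leak. A model that stores the label total of a clique recovers each label by subtraction. That example needs nodes that see almost the same labels. One might therefore expect self-exclusion to be safe on regular graphs without short cycles, where neighborhoods barely overlap.

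**Goal & Contribution:** We show that this expectation is false and find how far the improvement can be taken. For independent binary labels:

- (i) We bound leakage through the chromatic number (Thm. 1), and show that the one-hop bound is asymptotically exact in the worst case at every girth (Thm. 4).
- (ii) We construct regular graphs of any prescribed girth and growing degree on which a parity model with $n^{1-\delta}$ bits leaks every label, through one or two hops (Thm. 3).
- (iii) We give degree-free bounds for Lipschitz readouts on all graphs (Thm. 5), and for readouts with few jumps on high-girth regular graphs with fair-coin labels (Thm. 6).

The examples come from one algebraic fact (Thm. 2). Modulo 2, and up to a matrix of small rank, disjoint copies of *any* regular graph have the adjacency matrix of a high-girth graph.

## 2 Preliminaries

### 2.1 Notation

Graphs are simple and undirected. $G$ has $n$ nodes and adjacency matrix $A$, and its *girth* is the length of its shortest cycle. We write $\operatorname{rank}_2$ for rank over $\mathbb F_2$, and $H$ for the binary entropy in bits.

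Given the graph, the features and the positional embeddings (PEs), the labels $y_i\in\{0,1\}$ are independent with means $\mu_i$. They are *fair coins* if every $\mu_i=1/2$. All nodes are training nodes, except in Cor. 1.

### 2.2 GLINKX & Self-Exclusion

GLINKX fits a model with parameter $\theta_1$ to the label frequencies around each node. It averages the outputs of this model over each neighborhood, and passes the result to a final model with parameter $\theta_2$.

Without the first model, the two propagations on a $K$-regular graph compute $A^2y/K^2$, which contains each node's own label. The self-excluded *one-hop* and *two-hop counts* are $A_1y$ and $A_2y$, where
$$A_1=A,\qquad A_2=A^2-KI .$$
Both matrices have zero diagonal.

### 2.3 Measuring Leakage

A *$D$-bit model* is a family of at most $2^D$ rules $f(\cdot;\theta):\{0,1\}^n\to[0,1]^n$, where $f_i$ is the probability of predicting class 1 at node $i$. The family may depend on the graph, features and PEs. It has *influence graph* $\Gamma$ if each $f_i$ depends only on the labels of the neighbors of $i$ in $\Gamma$.

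Once $(\theta_1,\theta_2)$ is fixed, GLINKX reads no labels. Its influence graph is therefore edgeless, and $D$ is the total number of bits in both parameters. An *$\ell$-hop count model* instead has the form
$$f_i(y;\theta)=\phi_{i,\theta}\big((A_\ell y)_i\big),$$
and we call $\phi_{i,\theta}$ its *readout*.

The training error of a rule is $\frac1n\sum_i|f_i-y_i|$. Subtracting it from the expected error of the same predictions on freshly drawn labels, and maximizing over rules, gives
$$\operatorname{gap}=\mathbb E\max_\theta\frac1n\sum_i(y_i-\mu_i)\big(2f_i(y;\theta)-1\big).$$
For fair coins, the expected smallest training error is $1/2-\operatorname{gap}$.

## 3 Method

### 3.1 Components & Motivation

In a clique, a node's label is the sum modulo 2 of its neighbors' labels and one stored bit. We want to keep this identity while removing the clique's edges. This takes two components.

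***Lines without short cycles:*** Let $q$ be a power of 2. The bipartite graph $LU(d,q)$ joins a *point* $x\in\mathbb F_q^d$ to a *line* $l\in\mathbb F_q^d$ when
$$x_2+l_2=x_1l_1,\qquad x_3+l_3=x_1l_2,$$
and, for $4\le j\le d$,
$$x_j+l_j=\begin{cases}x_{j-2}\,l_1,& j\equiv0,1\pmod 4,\\ x_1\,l_{j-2},& j\equiv 2,3\pmod 4.\end{cases}$$
Lazebnik and Ustimenko (1995) proved that its girth is at least $d+5$ for odd $d\ge3$.

Two more properties follow by solving the equations in order. For fixed $l$, each $x_j$ is an affine function of $x_1$, so the neighbors of $l$ form an affine line. For fixed $x$ and $l_1$, exactly one $l$ is adjacent to $x$. Hence the graph is $q$-regular, and the lines with a given first coordinate partition $\mathbb F_q^d$.

***Lines have low rank:*** The following is the digit argument behind the lifted codes of Guo, Kopparty and Sudan (2013). We include its proof in App. A.2.

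**Lemma 1.** *Let $d\ge2$, $b=\lceil\log_2d\rceil$ and $\alpha=-\frac1b\log_2(1-2^{-bd})\in(0,1)$. If $q>1$ is a power of $2^b$, the indicator vectors of all affine lines in $\mathbb F_q^d$ span a space of dimension at most $q^{d-\alpha}$ over $\mathbb F_2$.*

So the incidence matrix of $LU(d,q)$ is nearly zero in rank. If we delete a perfect matching from it, what remains nearly equals that matching in rank, although the two share no edge. We use this remainder as a substitute for the edges of a given graph.

### 3.2 Our Construction

> **Construction 1**
>
> **Input:** A $K_F$-regular graph $F$ and an integer $g\ge4$. Set $d=2g+1$ and take $b,\alpha$ from Lemma 1. Choose a power $q>1$ of $2^b$ such that $m=q^d\ge|E(F)|$.
>
> **1st Stage (Gadget).** Let $N$ be the $m\times m$ line–point incidence matrix of $LU(d,q)$. A regular bipartite graph has a perfect matching, so order the rows to make the diagonal all ones. Set $B=N-I$.
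>
> **2nd Stage (Partitions).** Let $X=\mathbb F_m^d$. Give each edge of $F$ its own element of $\mathbb F_m$. The lines of $LU(d,m)$ with that first coordinate partition $X$ into *blocks* of size $m$.
>
> **3rd Stage (Graph).** The nodes of $G$ are $V(F)\times X$. Orient the edges of $F$ arbitrarily. For each edge $(a,a')$ and each of its blocks $\{x^1,\dots,x^m\}$, join $(a,x^u)$ to $(a',x^v)$ whenever $B_{uv}=1$.

### 3.3 Theoretical Analysis

All proofs are in App. A.

***An upper bound on leakage:*** Nodes of one color cannot see each other's labels, so each color class can use the trained bits only once.

**Theorem 1.** *Consider a $D$-bit model whose influence graph is $k$-colorable.*

1. *For any independent labels, $\operatorname{gap}\le\sqrt{kD\ln2/(2n)}$.*
2. *For fair coins, if the expected smallest training error is at most $\tau\le1/2$, then*
$$\frac Dn\ \ge\ \frac{1-H(\tau)}k .$$

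GLINKX has $k=1$ on every graph. On $K$-regular graphs, greedy coloring gives $k\le K+1$ for one-hop counts and $k\le K^2-K+1$ for two-hop counts. The question is whether large girth removes this factor.

***Leakage at every girth:*** We first state what the construction achieves.

**Theorem 2.** *The graph $G$ of Construction 1 has $n=|V(F)|\,q^{d^2}$ nodes, is $K_F(q-1)$-regular, and has girth greater than $g$. Every proper coloring of $F$ induces one of $G$, and*
$$\operatorname{rank}_2\big(A-A_F\otimes I\big)\le K_F\,q^{-\alpha}\,n,$$
*where $A_F$ is the adjacency matrix of $F$.*

Taking $F$ complete, or complete bipartite, gives our main example.

**Theorem 3.** *For every $g\ge4$ there is $\delta>0$ such that the following holds for each $\ell\in\{1,2\}$ and infinitely many $n$. There are a regular graph on $n$ nodes with girth greater than $g$, bipartite if $\ell=2$, and PEs $p_i\in\{0,1\}^D$ with $D\le n^{1-\delta}$, such that for every $z\in\{0,1\}^n$ some $\theta\in\{0,1\}^D$ satisfies*
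$$\big((A_\ell z)_i+\langle p_i,\theta\rangle\big)\bmod 2=z_i\qquad\text{for all } i. \tag{1}$$

The PEs depend only on the graph. By Thm. 1, GLINKX with this many bits has expected training error $1/2-o(1)$ on fair coins, whereas model (1) has error zero. For $\ell=2$ the graph is bipartite, so one-hop counts lose at most a factor 2 on it. There, the monophilous second hop causes the leak.

For any $\varepsilon>0$, disjoint copies give arbitrarily large examples of one fixed degree with $D\le\varepsilon n$. In this regime we obtain the exact trade-off.

**Theorem 4.** *Fix $k\ge2$, $g\ge4$, $\tau\in[0,1/2]$ and $\varepsilon>0$. For some $K$ there are arbitrarily large $K$-regular, $k$-colorable graphs of girth greater than $g$ with the following property. A one-hop count model with*
$$\frac Dn\ \le\ \frac{1-H(\tau)}k+\varepsilon$$
*attains training error at most $\tau$ on every labeling.*

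Thus no fixed lower bound on the girth improves Thm. 1(2), even by a constant factor.

***Effect on test error:*** Eq. (1) holds for every input vector, so the leak survives any train/test split.

**Corollary 1.** *Fix $g\ge4$, $\ell\in\{1,2\}$ and $\varepsilon>0$. Let the labels be fair coins, and let each node independently have a binary feature equal to its label with probability $0.99$. Put each node in the training set independently with probability $1/2$, and propagate zeros from test nodes. There are arbitrarily large regular graphs of fixed degree and girth greater than $g$ on which, with probability tending to one:*

1. *For some $\varepsilon n$-bit $\ell$-hop count model containing the rule "output the feature", minimizing training error gives test error $1/2\pm o(1)$. Ties may be broken in any way that uses only the graph and training data.*
2. *For any given $\varepsilon n$-bit GLINKX model whose last stage minimizes training error over a family containing that rule, the test error is at most $0.01+4\sqrt\varepsilon$.*

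### 3.4 When True Labels Are Safe

The readout in (1) is steep and oscillates. Bounding its slope controls leakage on every graph.

**Theorem 5.** *Let $M$ be a real $n\times n$ matrix with zero diagonal and rows of Euclidean norm at most 1. Consider a $D$-bit model $f_i=\phi_{i,\theta}((My)_i)$ with $1\le D\le n$ and $L$-Lipschitz readouts $\phi_{i,\theta}:\mathbb R\to[0,1]$. For any independent labels,*
$$\operatorname{gap}\le\Big(1+L\log_2\frac{4n}D\Big)\sqrt{\frac Dn}.$$

With $M=A/\sqrt K$, this allows slope $L\sqrt K$ as a function of the neighbor average. It also covers arbitrary readouts if the loss is averaged over $\mathcal N(0,\sigma^2)$ noise added to $(My)_i$, since the averaged readout has $L\le1/(\sigma\sqrt{2\pi})$.

Thresholds are not Lipschitz, and they leak on cliques. Here large girth does help. A readout has a *jump* at $s+1/2$ if its values at the integers $s$ and $s+1$ differ.

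**Theorem 6.** *Let $\ell\in\{1,2\}$, and let $G$ be regular of degree at least 2 with girth greater than $4\ell$. Consider a $D$-bit $\ell$-hop count model, $1\le D\le n$, whose readouts take values in $\{0,1\}$ and have at most $r\ge1$ jumps. For fair coins,*
$$\operatorname{gap}\le 7\,r^{2/3}(D/n)^{1/12}.$$

On such graphs, fitting every labeling therefore needs $r=\Omega((n/D)^{1/8})$. The readouts of Thm. 3 have $r\le n\le(n/D)^{1/\delta}$. At each fixed girth above $4\ell$, polynomially many jumps in $n/D$ are thus necessary, and they suffice on our graphs.

## 4 Comparisons & Conclusions

***Comparisons:*** The table records whether a model with $D=o(n)$ bits can have a non-vanishing gap on fair coins. The degree may grow, and $g\ge8$ is fixed.

| Label input and readout | Some regular graphs | Some regular graphs of girth $>g$ |
|---|---|---|
| GLINKX soft labels, any readout | no (Thm. 1) | no |
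| Self-excluded counts, bounded $L$ | no (Thm. 5) | no |
| Self-excluded counts, threshold | yes (cliques) | no (Thm. 6) |
| Self-excluded counts, parity | yes (cliques) | **yes (Thm. 3)** |

***Storage and index codes:*** A *storage code* on a graph is a set of labelings in which each label is determined by the neighboring labels. Its *rate* is the base-2 logarithm of its size, divided by $n$. Rate tending to one was known for triangle-free graphs and for graphs without short odd cycles, but those constructions contain 4-cycles (App. B).

The proof of Thm. 3 gives graphs of any prescribed girth with
$$\operatorname{rank}_2(I+A)\le n^{1-\delta}.$$
The kernel of $I+A$ is then a storage code of rate at least $1-n^{-\delta}$. Equivalently, these graphs have linear index codes of length at most $n^{1-\delta}$. To our knowledge, rate tending to one is new already at girth 5.

***Conclusion:*** GLINKX's soft labels can be replaced by self-excluded true labels when the readout is smooth. For unrestricted readouts and one hop, the worst-case price is exactly the chromatic number, at every girth. Our examples concern minimizers of training error. We do not claim that gradient descent finds them, and a validation set would reveal the failure.

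Two questions remain. (i) Our degree grows with $g$, so the case of fixed degree and girth tending to infinity is not settled. (ii) Our $\delta$ is $g^{-O(g)}$. Graphs of girth above $g$ have chromatic number $n^{O(1/g)}$, so for one hop Thm. 1 forces only $\delta=O(1/g)$.

# Supplementary Material

## A Proofs

### A.1 Proof of Thm. 1 (Chromatic Bound)

We use the following estimate here and in App. A.7.

**Lemma 2.** *Partition the nodes into at most $k$ parts. For at most $2^D$ values of $\theta$, let $|a_{i,\theta}(y)|\le c_i(y)$, where neither function depends on the labels in the part containing $i$. Then*
$$\mathbb E\max_\theta\sum_i(y_i-\mu_i)a_{i,\theta}\le\Big(\frac{kD\ln2}2\ \mathbb E\sum_ic_i^2\Big)^{1/2}.$$

*Proof.* Fix a part $S$ and condition on the labels outside it. By Hoeffding's lemma, each sum over $S$ is sub-Gaussian with variance proxy $\frac14\sum_{i\in S}c_i^2$. The expected maximum of these sums is at most $\big(\frac{D\ln2}2\sum_{i\in S}c_i^2\big)^{1/2}$. Add over the parts, then apply Cauchy–Schwarz and Jensen's inequality. ∎

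**Part 1.** Apply Lemma 2 to the color classes, with $a_{i,\theta}=2f_i-1$ and $c_i=1$.

**Part 2.** Let $\hat\theta(y)$ minimize the training error, and let $\tau_i=\mathbb E|f_i(y;\hat\theta)-y_i|$. On a color class $S$, the outputs are determined by $\hat\theta$ and the labels $y_{-S}$ outside $S$. Subadditivity of entropy and Fano's inequality give
$$D\ \ge\ I(y_S;\hat\theta\mid y_{-S})\ \ge\ \sum_{i\in S}\big(1-H(\tau_i)\big).$$
Add over the classes. Since $H$ is concave, and increasing on $[0,1/2]$, we obtain $kD\ge n(1-H(\tau))$. ∎

### A.2 Proof of Lemma 1 (Rank of Lines)

A 0/1 matrix has the same rank over $\mathbb F_2$ and $\mathbb F_q$, so we work over $\mathbb F_q$. The monomials $x^e=\prod_jx_j^{e_j}$ with $e\in\{0,\dots,q-1\}^d$ form a basis of the functions $\mathbb F_q^d\to\mathbb F_q$.

Write $q=2^{bs}$ and split the $bs$ binary digit positions into $s$ consecutive groups of $b$. Call $e$ *good* if, in some group, all of $e_1,\dots,e_d$ have only zero digits. The fraction of exponents that are not good is $(1-2^{-bd})^s=q^{-\alpha}$.

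We claim that a good monomial sums to zero on every line $\{u+tv:t\in\mathbb F_q\}$. Squaring is additive and injective, and $x^q=x$. Hence squaring the sum cyclically shifts the digits of every $e_j$, and preserves whether the sum is zero. We may therefore assume that the zero group is the most significant one.

Then $(u+tv)^e$ is a polynomial in $t$ of degree at most
$$d\,(q/2^b-1)\le q-d<q-1 .$$
Since $\sum_{t\in\mathbb F_q}t^j=0$ for $0\le j<q-1$, the claim follows. The kernel of the line–point incidence matrix thus has dimension at least $q^d-q^{d-\alpha}$. ∎

### A.3 Proof of Thm. 2 (The Construction)

Call the copy of $B$ placed on a block the *gadget* of that block. Every edge of $G$ lies in exactly one gadget. Distinct gadgets correspond to distinct lines of $LU(d,m)$.

**Degree and coloring.** A node $(a,x)$ lies in one gadget for each edge of $F$ at $a$, and has $q-1$ neighbors in each. Every edge of $G$ projects to an edge of $F$, so coloring $(a,x)$ by the color of $a$ is proper.

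**Rank.** Split $A-A_F\otimes I$ into $X\times X$ submatrices indexed by pairs of nodes of $F$. Only the $K_F|V(F)|$ ordered adjacent pairs give nonzero submatrices. Modulo 2, and after reordering $X$, each of these is a direct sum of copies of $B+I=N$ or of $N^\top$. By Lemma 1 its rank is at most $q^{-\alpha}|X|$. Adding the ranks gives $K_Fq^{-\alpha}n$.

**Girth.** Both $LU(d,q)$ and $LU(d,m)$ have girth greater than $2g$. Suppose that $G$ has a cycle of length at most $g$. It cannot lie in one gadget, because a gadget is a subgraph of $LU(d,q)$.

Cut the cycle into maximal paths that each lie in one gadget. There are $t$ paths, with $2\le t\le g$. Let the $j$-th path lie in the gadget of block $C_j$, and run from a node with second coordinate $x^{(j-1)}$ to one with second coordinate $x^{(j)}$. Indices are taken modulo $t$. By maximality, $C_j\ne C_{j+1}$.

We also have $x^{(j-1)}\ne x^{(j)}$. Otherwise the endpoints of the path, which are distinct nodes of one gadget, would be $(a,x)$ and $(a',x)$. In $LU(d,q)$ these are joined by an edge of the deleted matching. That edge and the path would form a cycle of length at most $g$ in $LU(d,q)$.

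Therefore
$$x^{(0)},\,C_1,\,x^{(1)},\,C_2,\,\dots,\,C_t,\,x^{(0)}$$
is a closed walk in $LU(d,m)$ that never immediately reverses a step. It contains a cycle of length at most $2t\le2g$, a contradiction. ∎

### A.4 Proof of Thm. 3 (Complete Leakage)

Let $q$ be a large power of $2^b$, and let $k$ be the least odd integer with $k\ge q^{\alpha/2}$. Then $3\le k\le3q^{\alpha/2}$ and $2k\le q$. In particular $k^2\le q^d$, so Construction 1 applies to both graphs below.

**One hop.** Let $F$ be the complete graph on $k$ nodes. The matrix $I+A_F$ has rank 1, so Thm. 2 gives
$$\operatorname{rank}_2(I+A_1)\le n/k+kq^{-\alpha}n .$$

**Two hops.** Let $F$ be the complete bipartite graph with $k$ nodes per side. Then $G$ is bipartite, and its degree $K=k(q-1)$ is odd. Hence $I+A_2\equiv A^2\pmod2$. Since $A_F$ has rank 2 and $|X|=n/(2k)$,
$$\operatorname{rank}_2(I+A_2)\le\operatorname{rank}_2A\le n/k+kq^{-\alpha}n .$$

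**The model.** In both cases, $D=\operatorname{rank}_2(I+A_\ell)\le4q^{-\alpha/2}n$ and $n\le q^{d^2+1}$. For large $q$ this gives $D\le n^{1-\delta}$ with $\delta=\alpha/(3d^2+3)$.

Factor $I+A_\ell=PU$ over $\mathbb F_2$, where $P$ has $D$ columns, and let $p_i$ be the $i$-th row of $P$. Given $z$, set $\theta=Uz$. Then
$$A_\ell z+P\theta\equiv A_\ell z+(I+A_\ell)z\equiv z\pmod 2. \qquad ∎$$

### A.5 Proof of Thm. 4 (Exact Trade-off)

Apply Construction 1 to the complete graph on $k$ nodes, with $q$ so large that $kq^{-\alpha}\le\varepsilon/2$. Take many disjoint copies. The result is regular and $k$-colorable, with girth greater than $g$.

Within each copy, group the nodes by their second coordinate. This gives $n'=n/k$ groups of size $k$. By Thm. 2,
$$I+A\equiv J+E\pmod2,\qquad\operatorname{rank}_2E\le\varepsilon n/2,$$
where $J_{ij}=1$ exactly when $i$ and $j$ are in the same group.

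There is a set $\mathcal C\subseteq\{0,1\}^{n'}$ of size $2^{(1-H(\tau))n'+O(\log n)}$ such that every word is within Hamming distance $\tau n'$ of $\mathcal C$. Indeed, a ball of that radius has volume $V\ge2^{H(\tau)n'-O(\log n)}$. Choosing $\lceil n'2^{n'}/V\rceil$ random centers leaves some word uncovered with probability at most $2^{n'}e^{-n'}<1$.

The parameter is a pair $(u,w')$, with $u$ in the image of $E$ over $\mathbb F_2$ and $w'\in\mathcal C$. At a node $i$ in group $j$, the model outputs
$$\big((Ay)_i+u_i+w'_j\big)\bmod2 .$$
For large $n$, the number of bits meets the stated bound.

Given $y$, let $w_j$ be the parity of the labels in group $j$. Choose $u=Ey$, and choose $w'$ within distance $\tau n'$ of $w$. The output at $i$ is then $y_i+w_j+w'_j$ modulo 2, which is wrong at no more than $k\tau n'=\tau n$ nodes. ∎

### A.6 Proof of Cor. 1 (Test Error)

Take disjoint copies of a graph from Thm. 3 with $D\le\varepsilon n/2$. With probability tending to one, each side of the split has $(1/2+o(1))n$ nodes, and the feature rule has training error $0.01+o(1)$.

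**Part 1.** Use the rules (1) together with the feature rule. Apply Thm. 3 to the vector $z$ that equals $y$ on training nodes and zero elsewhere. Some parity rule has zero training error, so every minimizer is a parity rule. Given the split, the outputs of the selected parity rule are independent of the test labels. Its test error therefore concentrates at $1/2$.

**Part 2.** Condition on all labels and features. For each fixed GLINKX parameter, the losses do not depend on the split. The total test loss minus the total training loss is then a sum of $n$ independent symmetric terms in $[-1,1]$.

By Hoeffding's inequality and a union bound, with probability at least $1-2^{-\varepsilon n}$ this difference is at most $2n\sqrt{\varepsilon\ln2}$ for every parameter. The selected rule has training error at most $0.01+o(1)$. Its test error is therefore at most $0.01+4\sqrt{\varepsilon\ln2}+o(1)$. ∎

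### A.7 Proof of Thm. 5 (Lipschitz Readouts)

Let $\xi=y-\mu$ and $s=M\xi$. By translating each readout, we may write $f_i=\phi_{i,\theta}(s_i)$.

Put $T=\lceil\log_2(n/D)\rceil$, and give each node an independent uniform string of $T$ bits. Let $S_t(i)$ be the set of nodes whose first $t$ bits agree with those of $i$, and define
$$s_i^{(t)}=\sum_{j\notin S_t(i)}M_{ij}\xi_j .$$
Then $s_i^{(0)}=0$. Since $M_{ii}=0$ and $\mathbb E\xi_j^2\le1/4$,
$$\mathbb E\big(s_i^{(t)}-s_i^{(t-1)}\big)^2\le2^{-t}/4,\qquad\mathbb E\big(s_i-s_i^{(T)}\big)^2\le2^{-T}/4 .$$

Writing $\phi$ for $\phi_{i,\theta}$, we decompose
$$2\phi(s_i)-1=\big(2\phi(0)-1\big)+\sum_{t=1}^T2\big(\phi(s_i^{(t)})-\phi(s_i^{(t-1)})\big)+2\big(\phi(s_i)-\phi(s_i^{(T)})\big).$$
We bound the contribution of each term to the gap.

- The first term does not depend on the labels. By Lemma 2 with one part, it contributes at most $\sqrt{D/n}$.
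- The term with index $t$ does not depend on the labels in $S_t(i)$. Condition on the strings and apply Lemma 2 with $2^t$ parts and $c_i=2L|s_i^{(t)}-s_i^{(t-1)}|$. As $\mathbb Ec_i^2\le L^22^{-t}$, Jensen's inequality bounds the contribution by $L\sqrt{D/n}$.
- Since $|\xi_i|\le1$, the last term contributes at most $L2^{-T/2}\le L\sqrt{D/n}$.

The total is at most $(1+L(T+1))\sqrt{D/n}$, and $T+1\le\log_2(4n/D)$. ∎

### A.8 Proof of Thm. 6 (Readouts With Few Jumps)

Let $K$ be the degree, $M=A_\ell$ and $\varepsilon=D/n$. By the girth assumption, $M$ is a symmetric 0/1 matrix with $\Delta=K(K-1)^{\ell-1}$ ones per row.

**A fourth-moment bound.** For $\ell=1$, the nonzero entries in a row of $M^2$ are one entry $K$ and $K(K-1)$ ones. For $\ell=2$, they are one entry $\Delta$, at most $\Delta$ entries equal to $K-2$, and $\Delta(K-1)^2$ ones. In both cases,
$$\|M^2\|_F^2\le3\Delta^2n .$$

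**Coupling.** We use the inequality of Marton (1986). Any law $\nu$ on $\{0,1\}^n$ can be coupled with a product law $\pi$ so that the expected Hamming distance is at most $\sqrt{\frac n2\mathrm{KL}(\nu\|\pi)}$, with the divergence in nats.

Let $\hat\theta(y)$ minimize the training error. Apply the inequality to the law of $y$ given each value of $\hat\theta$, with $\pi$ uniform. The average divergence is at most $D\ln2$. We obtain uniform labels $y'$, independent of $\hat\theta$, such that $w=y-y'$ satisfies $\mathbb E\|w\|^2\le n\sqrt\varepsilon$.

Both $y$ and $y'$ are marginally uniform, so
$$\mathbb E\|M^2w\|^2\le4\,\mathbb E\|M^2(y-\mu)\|^2=\|M^2\|_F^2 .$$
By Cauchy–Schwarz,
$$\mathbb E\|Mw\|^2=\mathbb E\langle w,M^2w\rangle\le\sqrt3\,\Delta n\,\varepsilon^{1/4}.$$

**Comparing the predictions.** Fix $t>0$. If $f_i(y;\hat\theta)\ne f_i(y';\hat\theta)$, then either $|(Mw)_i|>t\sqrt\Delta$, or $(My')_i$ is within $t\sqrt\Delta$ of a jump of $\phi_{i,\hat\theta}$.

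Averaged over $i$, the first event has probability at most $\sqrt3\,\varepsilon^{1/4}/t^2$.

For the second, at most $4t\sqrt\Delta$ integers lie within $t\sqrt\Delta$ of a given half-integer. The count $(My')_i$ is binomial and independent of $\hat\theta$, and each of its values has probability at most $1/\sqrt\Delta$. So the second event has probability at most $4rt$.

Finally, $y_i'$ is independent of $(\hat\theta,y'_{-i})$, so $f_i(y';\hat\theta)\ne y_i'$ with probability exactly $1/2$. The expected training error on $y$ is therefore at least
$$\frac12-\sqrt\varepsilon-\frac{\sqrt3\,\varepsilon^{1/4}}{t^2}-4rt .$$
Choosing $t=r^{-1/3}\varepsilon^{1/12}$ proves the theorem. ∎

## B Further Related Work

**Label Leakage.** Shi et al. (2021) counter leakage by randomly masking training labels. Wang et al. (2021) relate masking to a self-excluded predictor with a regularization term, and Chen et al. (2022) analyze bagging as a defense. The closest earlier example of leakage despite self-exclusion is that of Prokhorenkova et al. (2018), which in our terms is a threshold readout on a clique.

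**Index Coding and Storage Codes.** Fitting every labeling exactly with a one-hop model is index coding, with the trained parameter as the broadcast. Thm. 1(2) is a lossy form of the independent-set bound of Bar-Yossef et al. (2011). Cameron et al. (2016) and Barg and Zémor (2022) gave storage codes of rate above $1/2$ on triangle-free graphs. Golovnev and Haviv (2021) reached rate tending to one on generalized Kneser graphs without short odd cycles. Barg et al. (2024) and Huang and Xiang (2023) did so on triangle-free Cayley graphs of $\mathbb F_2^t$. These three families contain 4-cycles, whereas Thm. 2 removes all short cycles.

**Techniques.** The graphs $LU(d,q)$ and the argument for Lemma 1 are due to the authors cited in Section 3.1. Placing small graphs on the edges of a high-girth hypergraph is a standard device, and Thm. 2 can be read as a rank analogue of the sparse incomparability lemma of Nešetřil and Rödl (1989). Our contribution there is to replace a matching by a high-girth matrix that is close to it in rank. Splitting a sum by color classes follows Janson (2004). The dyadic decomposition in App. A.7 adapts those of Feldman and Vondrák (2019) and Bousquet et al. (2020).
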